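\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Exact Moments of Pro-Solvable SDEs\\ via the Product Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Moments of Pro-Solvable SDEs via the Product Rule}
\institute{}
\maketitle

\begin{abstract}
A polynomial stochastic differential equation (SDE) is pro-solvable if its
variables split into ordered blocks, each with coefficients that are linear
in that block plus a polynomial in the earlier ones. Feng, An, Zhan and Xu
proved that their moment closure algorithm terminates on every such SDE, and
so yields all moments in closed form, provided that the moments exist. We give
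a short proof of this theorem. We close sets of monomials under the noise
terms of It\^o's formula as well as under the generator. Products of such sets
are again closed, and the theorem follows by induction on the blocks, with no
ranking function or case analysis. The argument also shows that the moments do
exist if the initial state has finite moments of all orders.
\end{abstract}

\section{Introduction}\label{sec:intro}

Moments are a basic tool for reasoning about stochastic differential equations
(SDEs). When the drift and diffusion are polynomial, differentiating one moment
in time produces a linear combination of others. If repeating this step brings
in only finitely many moments, the result is a linear ordinary differential
equation (ODE), which a matrix exponential solves.

For nonlinear SDEs the process need not stop. Feng, An, Zhan and
Xu~\cite[Thm.~4]{FAZX} showed that it always stops for a block-triangular class
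that they call \emph{pro-solvable}, and deduced closed forms for the moments,
assuming that these exist. Their proof expands the generator into primitive
terms, sorts the terms into two types, and assigns a source block to each term
of the second type. A case analysis then bounds the effect of each term on the
exponents in each block, and the bounds determine the weights of a ranking
function. A separate cutoff and stopping argument extends Dynkin's formula to
monomials.

In this paper we replace both parts by one observation. It\^o's formula
attaches to a monomial a drift term and several noise terms. The algorithm
follows only the drift term, but it is easier to follow all of them. A finite
set of monomials that is closed in this stronger sense solves a \emph{linear}
SDE, and the product rule shows that such sets can be multiplied. A pro-solvable
SDE can therefore be made linear one block at a time.

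After fixing the setting (Sect.~\ref{sec:problem}), we make the following
contributions:
\begin{itemize}
\item We show that the stronger closure gives termination of the algorithm,
  and gives the moment formula whenever the moments in it exist. The only
  outside results needed are It\^o's formula and existence and uniqueness for
  Lipschitz SDEs. (Sect.~\ref{sec:reduction})
\item We prove the theorem of~\cite{FAZX} for all pro-solvable SDEs. With $r$
  blocks and coefficients of degree at most $d\ge1$, the proof also shows that
  moments of order $k$ exist at all times if the initial state has finite
  moments of order $d^{r-1}k$. (Sect.~\ref{sec:main})
\item We work out the construction on the running example of~\cite{FAZX},
  where it reproduces the reported closure sizes. (Sect.~\ref{sec:case})
\end{itemize}

\paragraph{Related work.}
The theorem, the algorithm and the class of SDEs are due to~\cite{FAZX}, and we
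know of no other proof of the theorem. Linearizing a triangular system by
adjoining polynomials as new variables is an established idea. The argument
closest to ours is that of Belabbas and Chen~\cite{BC}, who linearize
block-triangular polynomial ODEs by induction on the blocks. Our induction is a
stochastic counterpart of theirs, carried out on sets of monomials. In discrete
time, de~Oliveira, Bensalem and Prevosto~\cite{OBP} linearize solvable loops.

On the stochastic side, the fact that monomials in the solution of a linear SDE
solve another linear SDE is classical; see Brockett~\cite{Brockett}.
Lemma~\ref{lem:product} is a form of this fact. Filipovi\'c and
Larsson~\cite{FL} prove a moment formula for jump-diffusions whose generator
does not raise total degree, and show that this class is preserved by adjoining
monomials. Their Theorem~5.2 also adjoins a second block whose characteristics
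are polynomials in the first block alone. What we add is the observation that
one closure property carries the induction, controls the algorithm and
justifies the moment formula.

\section{Problem Formulation}\label{sec:problem}

For $\alpha\in\NN^n$, write $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ and
$|\alpha|=\alpha_1+\dots+\alpha_n$. The constant $1$ counts as a monomial, and
$\partial_i$ stands for $\partial/\partial x_i$. A moment \emph{exists} if the
random variable in question is integrable.

\paragraph{Polynomial SDEs.}
Let $W$ be an $m$-dimensional Brownian motion, and let $X_0$ be a random vector
in $\RR^n$ independent of $W$. As in~\cite{FAZX}, we are given a solution $X$ of
\begin{equation}\label{eq:sde}
  \dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad t\ge0,
\end{equation}
where all entries $b_i$ and $\sigma_{ik}$ are real polynomials. For a
polynomial $f$, It\^o's formula reads
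\begin{equation}\label{eq:ito}
  \dd f(X_t)=(\cA f)(X_t)\,\dd t+\sum_{k=1}^m(\cD_kf)(X_t)\,\dd W^{(k)}_t,
\end{equation}
where the generator $\cA$ and the noise operators $\cD_k$ are
\[
  \cA f=\sum_i b_i\,\partial_if
    +\frac12\sum_{i,j,k}\sigma_{ik}\sigma_{jk}\,\partial_i\partial_jf,
  \qquad
  \cD_kf=\sum_i\sigma_{ik}\,\partial_if .
\]

\paragraph{The closure algorithm.}
Write $\cA x^\beta=\sum_{\gamma\ne0}a_{\beta\gamma}x^\gamma+c_\beta$. On input
$\alpha$, Algorithm~1 of~\cite{FAZX} starts with $S=\{\alpha\}$. It processes
each $\beta\in S$ once, adding to $S$ every $\gamma$ with
$a_{\beta\gamma}\ne0$. If it runs out of unprocessed indices, it returns the
ODE $\dot\mu=A\mu+c$, where $A=(a_{\beta\gamma})_{\beta,\gamma\in S}$ and
$c=(c_\beta)_{\beta\in S}$. (For $\alpha=0$, take $A=c=0$.) The intended closed
form for the moment vector $\mu(t)=(\EE[X_t^\beta])_{\beta\in S}$ is
\begin{equation}\label{eq:formula}
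  \mu(t)=e^{tA}\mu(0)+\int_0^te^{(t-s)A}c\,\dd s .
\end{equation}
The SDE is \emph{moment-solvable} if every $\EE[X_t^\alpha]$ is an explicit
function of $t$. Existence of the moments is a standing assumption
in~\cite[Remark~1 and App.~C]{FAZX}. Our task is thus to show, for every
$\alpha$, that the algorithm terminates and that~\eqref{eq:formula} holds
whenever the moments in it exist.

\paragraph{Linear SDEs.}
For constant square matrices $L_0,\dots,L_m$, consider
\begin{equation}\label{eq:linear}
  \dd Z_t=L_0Z_t\,\dd t+\sum_{k=1}^mL_kZ_t\,\dd W^{(k)}_t .
\end{equation}
We use the two textbook facts about Lipschitz SDEs
\cite[Chap.~5, Thms.~2.5 and~2.9, Remark~3.3]{KS}:
\begin{description}
\item[(U)] Two solutions of~\eqref{eq:linear} with the same, possibly random,
  initial value are indistinguishable.
\item[(E)] For each deterministic initial value there is a solution adapted to
  the augmented filtration of $W$, and $\sup_{t\le T}\EE|Z_t|^2<\infty$ for
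  every $T<\infty$.
\end{description}

\section{Reduction of Moment Computation to Linear SDEs}\label{sec:reduction}

In this section we reduce the task to finding a suitable finite set of
monomials. No triangular structure is assumed yet.

\begin{definition}[Stable set]\label{def:stable}
A finite set $M$ of monomials is \emph{stable} if $1\in M$ and
\[
  \cA f,\ \cD_1f,\ \dots,\ \cD_mf\in\Span M\qquad\text{for every }f\in M .
\]
\end{definition}

\begin{lemma}[Reduction]\label{lem:reduction}
Suppose that $x^\alpha$ lies in a stable set $M$.
\begin{enumerate}
\item[(i)] The closure algorithm terminates on $\alpha$, and $x^\beta\in M$ for
  all $\beta\in S$.
\item[(ii)] If $f(X_0)$ is integrable for all $f\in M$, then so is $f(X_t)$ for
  all $f\in M$ and $t\ge0$.
\item[(iii)] Formula~\eqref{eq:formula} holds whenever the moments in it exist.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $f\in M$, then every monomial of $\cA f$ lies in $M$. So the algorithm
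never leaves the finite set $M$.

(ii) List the elements of $M$ in a column vector $z(x)$. Stability gives
constant matrices with $\cA z=L_0z$ and $\cD_kz=L_kz$, so $z(X_t)$
solves~\eqref{eq:linear} by~\eqref{eq:ito}. Let $\Phi_t$ be the matrix solution
of~\eqref{eq:linear} with $\Phi_0=I$, given column by column by~(E). Then
$\Phi_tz(X_0)$ also solves~\eqref{eq:linear}, and (U) yields
\begin{equation}\label{eq:flow}
  z(X_t)=\Phi_t\,z(X_0).
\end{equation}
The claim follows because $\Phi_t$ is integrable and independent of $X_0$.

(iii) By the bound in (E), the stochastic integrals in the equation for $\Phi$
have mean zero, so $\EE\Phi_t=I+\int_0^tL_0\,\EE\Phi_s\,\dd s$. Hence
$u(t,x)=\EE[\Phi_t]z(x)$ solves $\dot u=L_0u$ with $u(0,x)=z(x)$. Its entry at
the monomial $1$ stays equal to $1$, since $\cA1=0$. The rows indexed by $S$
therefore read $\dot u_S=Au_S+c$, which gives
\[
  u_S(t,x)=e^{tA}(x^\beta)_{\beta\in S}+\int_0^te^{(t-s)A}c\,\dd s .
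\]
If $\mu(t)$ and $\mu(0)$ exist, then~\eqref{eq:flow}, independence and Fubini's
theorem give $\mu(t)=\EE[u_S(t,X_0)]$, which is~\eqref{eq:formula}. \qed
\end{proof}

\begin{remark}
The operators $\cD_k$ cannot be dropped from Definition~\ref{def:stable}. For
$\dd X_t=X_t^2\,\dd W_t$ with $X_0=1$ we have $\cA x=0$,
so~\eqref{eq:formula} would give $\EE X_t=1$. But $X$ is the reciprocal of a
three-dimensional Bessel process, the classical positive strict local
martingale, and $\EE X_t<1$ for $t>0$.
\end{remark}

\section{Stable Sets for Pro-Solvable SDEs}\label{sec:main}

We recall the class in Sect.~\ref{sec:class} and show in Sect.~\ref{sec:proof}
that, for an SDE in this class, every monomial lies in a stable set.

\subsection{Pro-Solvable SDEs}\label{sec:class}

\begin{definition}[Pro-solvable SDE~\cite{FAZX}]\label{def:pro}
The SDE~\eqref{eq:sde} is \emph{pro-solvable} if $\{1,\dots,n\}$ has a
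partition into blocks $G_1,\dots,G_r$ such that, for every $p$ and every
$i\in G_p$, each of $b_i,\sigma_{i1},\dots,\sigma_{im}$ has the form
\[
  \sum_{j\in G_p}\lambda_jx_j+Q\bigl(x^{(<p)}\bigr).
\]
Here $x^{(<p)}$ denotes the variables indexed by $G_1\cup\dots\cup G_{p-1}$.
The real numbers $\lambda_j$ and the polynomial $Q$ may differ from one
coefficient to another.
\end{definition}

For $p=1$ the polynomial $Q$ is a constant, so the case $r=1$ consists of the
SDEs with affine coefficients.

\subsection{Proof of moment-solvability}\label{sec:proof}

For sets of monomials, put $MN=\{fg: f\in M,\ g\in N\}$. Let $M^\ell$ be the
$\ell$-fold product, with $M^0=\{1\}$. If $1\in M$, then $M^\ell$ consists of
all products of at most $\ell$ elements of $M$, with repetition allowed.

\begin{lemma}[Products of stable sets]\label{lem:product}
If $M$ and $N$ are stable, so is $MN$.
\end{lemma}

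\begin{proof}
The set $MN$ is finite and contains $1$. For $f\in M$ and $g\in N$, the product
rule gives
\[
  \cD_k(fg)=f\,\cD_kg+(\cD_kf)\,g,\qquad
  \cA(fg)=f\,\cA g+(\cA f)\,g+\sum_k(\cD_kf)(\cD_kg).
\]
Each term on the right is an element of $\Span M$ times an element of
$\Span N$, and so lies in $\Span MN$. \qed
\end{proof}

We can now prove the main theorem, which is \cite[Thm.~4]{FAZX} together with a
sufficient condition for the moments to exist.

\begin{theorem}\label{thm:main}
Let the SDE~\eqref{eq:sde} be pro-solvable. For every $\alpha\in\NN^n$, the
closure algorithm terminates, and~\eqref{eq:formula} holds whenever the moments
in it exist. Thus the SDE is moment-solvable provided that its moments exist.
They exist at all times if $X_0$ has finite moments of all orders, for instance
if $X_0$ is deterministic.
\end{theorem}

\begin{proof}
Let $d\ge1$ bound the degrees of all $b_i$ and $\sigma_{ik}$, and define
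\begin{equation}\label{eq:Mp}
  M_0=\{1\},\qquad M_p=M_{p-1}^{\,d}\cup\{x_i:i\in G_p\}\quad(1\le p\le r).
\end{equation}
Then $M_p$ contains $1$ and the variables of the first $p$ blocks.

The set $M_0$ is stable. Suppose that $M_{p-1}$ is stable. Then $M_{p-1}^{\,d}$
is stable by Lemma~\ref{lem:product}, and it contains every monomial of degree
at most $d$ in $x^{(<p)}$. For $i\in G_p$, Definition~\ref{def:pro} therefore
puts $\cA x_i=b_i$ and $\cD_kx_i=\sigma_{ik}$ in $\Span M_p$. Hence $M_p$ is
stable.

By induction $M_r$ is stable, and it contains all the variables. So
$M_r^{|\alpha|}$ is a stable set containing $x^\alpha$, and
Lemma~\ref{lem:reduction} gives every assertion. \qed
\end{proof}

The proof is now complete. The rest of the paper records some by-products.

\begin{remark}[Existence of the solution]
Pro-solvable coefficients may grow faster than linearly, but a global solution
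always exists. The coefficients are locally Lipschitz, so there is a unique
solution up to an explosion time $\zeta$. Take $M=M_r$. Uniqueness also holds
for solutions stopped when $X$ leaves a ball, so~\eqref{eq:flow} holds for
$t<\zeta$. Its right side is continuous on $[0,\infty)$, and its left side
includes all coordinates of $X_t$. Hence $\zeta=\infty$ almost surely.
\end{remark}

\begin{remark}[Relation to ranking functions]
The recursion~\eqref{eq:Mp} suggests explicit weights for the ranking function
of~\cite{FAZX}, namely $w_i=d^{p-1}$ for $i\in G_p$. Every monomial of $b_i$ or
$\sigma_{ik}$ then has weighted degree at most $w_i$, while $\partial_i$ lowers
weighted degree by $w_i$. So none of $b_i\partial_i$, $\sigma_{ik}\partial_i$
and $\sigma_{ik}\sigma_{jk}\partial_i\partial_j$ raises it, and the monomials of
weighted degree at most a given $N\ge0$ also form a stable set. Diffusion
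operators that preserve a weighted degree appear earlier in
Bakry~\cite{Bakry}.
\end{remark}

\paragraph{Complexity analysis.}
By~\eqref{eq:Mp}, the monomials in $M_p$ have degree at most $d^{p-1}$ for
$p\ge1$. Lemma~\ref{lem:reduction}(i) then gives
\[
  |\beta|\le d^{r-1}|\alpha|\quad(\beta\in S),
  \qquad
  |S|\le\bigl|M_r^{|\alpha|}\bigr|\le\binom{n+d^{r-1}|\alpha|}{n}.
\]
Thus the constant $C_0$ in the complexity analysis of~\cite{FAZX} can be taken
to be $d^{r-1}$. By Lemma~\ref{lem:reduction}(ii), the moments
in~\eqref{eq:formula} exist as soon as $\EE|X_0|^{d^{r-1}|\alpha|}<\infty$.

The degree bound is attained. Take $n=r$, $\sigma=0$, $b_1=0$ and
$b_p=x_{p-1}^d$ for $p\ge2$. A step of the algorithm can replace any factor
$x_p$ with $p\ge2$ by $x_{p-1}^d$, so from $x_r^k$ it reaches $x_1^{d^{r-1}k}$.
The same growth rate is known for compositions of triangular polynomial
automorphisms~\cite[Lemma~1]{AS}.

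\section{Case Study}\label{sec:case}

The running example of~\cite{FAZX} is
\[
  \dd X_t=-X_t\,\dd t+\dd W^{(1)}_t,\qquad
  \dd Y_t=(-2Y_t+X_t+X_t^2)\,\dd t+X_t\,\dd W^{(2)}_t .
\]
It has two blocks and $d=2$, so~\eqref{eq:Mp} gives $M_1=\{1,x\}$ and
$M_2=\{1,x,x^2,y\}$. The one new variable $U_t=X_t^2$ makes the drift of $Y$
linear, and it satisfies
\[
  \dd U_t=(1-2U_t)\,\dd t+2X_t\,\dd W^{(1)}_t .
\]
For the target $\EE[Y_t^k]$ with $k\ge1$, the stable set is
$M_2^k=\{x^iy^j:i+2j\le2k\}$. It has $(k+1)^2$ elements, one of them constant,
so $|S|\le(k+1)^2-1$. For $k=2,3,4,5,10$ this bound equals $8,15,24,35,120$.
These are exactly the closure sizes reported in~\cite[Table~1]{FAZX}.

\section{Conclusion}\label{sec:conclusion}

Every monomial in the solution of a pro-solvable SDE is a coordinate of the
solution of a finite-dimensional linear SDE. This fact follows from the product
rule. It accounts both for termination of the closure algorithm and for the
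closed form of the moments, when they exist.

\paragraph{Limitations.}
A stable set is sufficient for termination but not necessary, as
$\dd X_t=X_t^2\,\dd W_t$ with target $x$ shows. The set $M_r^{|\alpha|}$ can
also be much larger than $S$. It serves to bound the algorithm
of~\cite{FAZX}, which remains the better way to compute the moment system.

\end{document}
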